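# Must You Grok? Why Noisy Gradient Training Has to Memorize Modular Addition First

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained on modular addition memorize before they generalize. Existing explanations concern kernels or particular networks, so they leave room for a better architecture to skip the first phase. We show that when data are scarce and gradients are noisy, no architecture can. Consider any permutation-equivariant model and optimizer that sees $p\le n\le p^{5/4-\epsilon}$ examples of addition modulo $p$ through full-batch gradients with Gaussian noise. Its test accuracy stays $o(1)$ until it has memorized $p^{3-\epsilon}/n^2$ individual examples, each to $\Omega(\log p)$ nats of leave-one-out information. The bound is unconditional, allows arbitrary feature learning, and holds for every finite group and every Latin square. The order $\log p$ is optimal. Memorization becomes avoidable with $\tilde O(p^{3/2})$ examples, or with $\tilde O(p)$ examples if the learner is not limited to gradients. For deciding whether $a+b$ is a quadratic residue we determine the threshold: the number of examples that must be memorized drops from $p^{1\pm o(1)}$ to zero at $n=p^{3/2\pm o(1)}$.

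## 1 Introduction

A network trained on part of the table of $a+b \bmod p$ can fit its training set long before it predicts any other entry. Power et al. (2022) named this grokking. A leading account attributes it to a late transition from kernel behavior to feature learning (Lyu et al., 2023; Kumar et al., 2023).

Mohamadi et al. (2024) made this account quantitative for modular addition. Permutation-equivariant kernel methods need a constant fraction of the table to reach small square loss, whereas quadratic networks of small $\ell_\infty$ norm need far less. They asked whether the early failure belongs to the task itself, and conjectured that equivariance also rules out high *accuracy* early in training.

A kernel lower bound stops applying once features move. Later analyses follow the features, but only in specific networks (e.g. He et al., 2026). Two questions therefore remain:

1. ***Must*** memorization come first, or could some architecture and optimizer go directly to the rule?
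2. ***How much*** has to be memorized before generalization can begin?

**Our Contributions.** We study all learners that access their training set through summed gradients with Gaussian noise. The architecture, width, initialization, loss, regularizer and optimizer are arbitrary, and computation is unlimited. We measure the memorization of an example by how strongly the training trajectory reveals that the example was used.

Our **main contributions** are the following.

1. For $p\le n\le p^{5/4-\epsilon}$, **no equivariant learner of this kind generalizes before it has memorized $p^{3-\epsilon}/n^2$ examples** (Section 3.1). The bound is on accuracy, as Mohamadi et al. conjectured, and uses no kernel approximation. A parallel bound holds in their regression setting.
2. The obstruction needs **gradient access, the structure of the task, and scarce data** together. Without any one of them, memorization can be avoided (Section 3.2).
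3. For modular addition with a binary readout, we find the **sharp exponents** for both the sample size and the number of memorized examples (Section 4).

The results have three limits. They say nothing about noiseless gradients, which have infinite exposure in the sense of Definition 2.2. They concern information in the trajectory, which a model need not display as training accuracy. For $p$-way classification, they leave the range between $p^{5/4}$ and $p^{3/2}$ open.

## 2 Preliminaries and Setup

**Notations.** We write $[p]=\{1,\dots,p\}$, $\mathbb S_p$ for its permutations, and $\operatorname{avg}$ for a uniform average. The Hellinger distance is given by $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Logarithms are natural, and asymptotics refer to $p\to\infty$ with $\epsilon$ fixed.

**Setup.** A *Latin square* is a set $\mathcal T\subset[p]^3$ in which any two coordinates of a triple can be completed in exactly one way. Modular addition, $\{(a,b,c):a+b\equiv c\}$, is one, as is the table of any group. We call the three coordinates *positions* and their values *tokens*. For $\sigma\in\mathbb S_p^3$, the relabeled table is
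$$\mathcal T_\sigma=\{(a,b,c):(\sigma_1(a),\sigma_2(b),\sigma_3(c))\in\mathcal T\}.$$

The training examples $z_1,\dots,z_n$ are i.i.d. from a distribution $\mathcal D_\sigma$ on a set $\mathcal Z$. We use both settings of Mohamadi et al.

- In *classification*, $\mathcal Z=[p]^3$ and $\mathcal D_\sigma$ is uniform on $\mathcal T_\sigma$. Put $\beta=1$.
- In *regression*, an example is a uniform triple together with the bit that says whether it lies in $\mathcal T_\sigma$. Put $\beta=1/p$.

In both, $d=\beta n/p$ is the expected number of observed table entries per token. The accuracy $\operatorname{Acc}(\hat c)$ of a classifier is the fraction of pairs $(a,b)$ that it labels correctly.

**Definition 2.1 (Noisy Gradient Methods).** A noisy gradient method has a random seed $\omega$. At step $t=1,\dots,T$, it uses $\omega$ and $Y_1,\dots,Y_{t-1}$ to choose a map $\phi_t$ from $\mathcal Z$ to a Euclidean space. It then observes
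$$Y_t=\sum_{i=1}^n\phi_t(z_i)+\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\ \text{ independently}.$$
After step $t$ it outputs a classifier $\hat c_t$, which may be any function of $(\omega,Y_1,\dots,Y_t)$.

Training a network with noise of standard deviation $s_t$ on the summed gradient is the case $\phi_t(z)=\nabla_\theta\ell(\theta_t;z)/s_t$. Momentum, Adam, weight decay and $\ell_\infty$ regularization only affect how $\theta_t$ is computed from the past. The classifier may be the network itself or any probe of its history.

**Definition 2.2 (Memorization).** The *exposure* of $z$ at step $t$ is $\tau_t(z)=\sum_{s\le t}\|\phi_s(z)\|^2$. A training example is *$\tau$-memorized* if its exposure exceeds $\tau$. We write $M_t(\tau)$ for the number of such examples at step $t$.

Exposure measures leave-one-out information, a notion studied by Harutyunyan et al. (2021).

**Proposition 2.3.** *Fix a training set. Let $P$ and $P^{-i}$ be the laws of the trajectory with and without $z_i$. Then $\mathrm{KL}(P\|P^{-i})=\frac12\mathbb E_P\,\tau_T(z_i)$. Under either law, the probability that $\tau_T(z_i)>\tau$ and the likelihood ratio test errs is at most $e^{-\tau/8}$.*

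*Proof.* Under $P$, the log-likelihood ratio is $\Lambda=\sum_t\langle\phi_t(z_i),\xi_t\rangle+\tau_T(z_i)/2$. The first claim is the chain rule for KL divergence. The variable $\exp(-\Lambda/2+\tau_T(z_i)/8)$ is the final value of an exponential martingale and has mean one. Markov's inequality gives the second claim, and the case of $P^{-i}$ is symmetric. ∎

So an observer who knows the other examples detects an $\Omega(\log p)$-memorized example with polynomially small error. For scale, an entire example carries only $\Theta(\log p)$ nats.

**Definition 2.4 (Equivariance).** A method is *permutation-equivariant* if relabeling its training set by any $\sigma$ relabels the sequence $(\tau_t,\hat c_t)_{t\le T}$ in the same way, in distribution.

Mohamadi et al. (2024, Appendix C) verify equivariance for gradient descent and Adam. Their argument applies whenever a relabeling acts by permuting identically initialized parameters, and isotropic noise preserves it. As in their network, this asks for separate parameters for each position. An equivariant method performs on $\mathcal T$ exactly as it does on $\mathcal T_\sigma$ for a uniformly random $\sigma$. We prove the lower bounds in that averaged form, where they hold for every method.

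## 3 Modular Addition and Other Operation Tables

### 3.1 Generalization Requires Memorization

**Theorem 3.1 (Lower Bound).** *For every $\epsilon\in(0,1/4)$ there is $\kappa>0$ such that the following holds for all large $p$. Take any Latin square of order $p$, in either setting, with $1\le d\le p^{1/4-\epsilon}$. Run any permutation-equivariant noisy gradient method for $T\le e^{\sqrt p}$ steps. With probability at least $1-p^{-\epsilon/5}$, simultaneously for all $t\le T$,*
$$M_t(\kappa\log p)\le\frac{p^{1-\epsilon}}{d^2}\quad\Longrightarrow\quad\operatorname{Acc}(\hat c_t)\le p^{-\epsilon/4}.$$

In classification, the range is $p\le n\le p^{5/4-\epsilon}$ and the count is $p^{3-\epsilon}/n^2$, which always exceeds $\sqrt p$. In regression, the range is $p^2\le n\le p^{9/4-\epsilon}$. Mohamadi et al. show that small-norm interpolators generalize there once $n=\tilde\omega(p^2)$. By Theorem 3.1, every noisy gradient path to those solutions passes through memorization.

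The memorized examples may have arbitrarily large exposure, and the learner may choose them adaptively. It can thus read polynomially many examples in full, extract $\Omega(\log p)$ nats from all the others, and still predict almost nothing.

**Corollary 3.2 (Order of the Two Phases).** *In the setting of Theorem 3.1, suppose that each step adds at most $1$ to any exposure. With the same probability, if the accuracy ever exceeds $p^{-\epsilon/4}$, then there is an earlier step at which*

- *more than $p^{1-\epsilon}/d^2$ examples are $(\kappa\log p-1)$-memorized, and*
- *every classifier so far has had accuracy at most $p^{-\epsilon/4}$.*

*Proof.* Take the step just before $M_t(\kappa\log p)$ first exceeds $p^{1-\epsilon}/d^2$. ∎

*Proof sketch of Theorem 3.1.* One cannot argue that the trajectory is nearly independent of the table. For $n\gg p$, one noisy histogram of exposure $1$ already distinguishes two typical relabelings. We instead control a feedback loop, ignoring small powers of $p$.

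First, let $\Gamma$ measure how well the learner's gradients distinguish the possible values of a token. Exchanging two tokens changes the law of the trajectory by about $d\Gamma$ in Hellinger distance. A log-Sobolev inequality then bounds the information $I$ about $\sigma$ by $pd^2\Gamma^2+k$, where $k$ is the number of memorized examples.

Second, the value of a token is constrained only through *two* other tokens. Hence $\Gamma$ is bilinear in the hidden permutations, and $I$ nats can raise it only to $p^{-1/2}+I/p$. Together,
$$I\ \lesssim\ d^2+\frac{d^2I^2}{p}+k.$$
If $d^2+k\ll p/d^2$, then $I$ can never climb to $p/d^2$. Generalization needs $I\gtrsim p$.

The difficulty is that $\Gamma$ depends on the noise, and revealing the noise would expose every example. We therefore split the noise into two independent parts. One absorbs changes to the training set. The other is shown to a monitor, which stops the run when $\Gamma$ grows. Appendix A shows that the second part is enough to control the first, and Appendices B to D complete the proof. ∎

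### 3.2 When Memorization Can Be Avoided

The next results concern classification. In each, the learner is equivariant and reaches accuracy $1-o(1)$ with probability $1-o(1)$. We do not claim that the learners are computationally efficient. Proofs are in Appendix E.

**Proposition 3.3 (Upper Bounds).** *For every Latin square:*

1. *If $p\log^2p\le n\le p^{3/2}$, a noisy gradient method succeeds while giving exposure $32\log p$ to an expected $p\log^2p$ examples, and exposure zero to the rest.*
2. *If $n\ge p^{3/2}\log^2p$, a noisy gradient method succeeds with every exposure equal to $1/\log p$.*

By part 1, the order $\log p$ in Theorem 3.1 is optimal, and the count has the right exponent when $n=p^{1+o(1)}$. By part 2, the theorem cannot extend past $n=\tilde O(p^{3/2})$.

**Proposition 3.4.** *Let $n\ge p\log^3p$.*

1. *For every Latin square, a learner with direct access to the examples succeeds, and deleting any one example changes its output probabilities by a factor of at most $e^{1/\log p}$.*
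2. *For the table $c=a$, with all tokens relabeled, a noisy gradient method succeeds with every exposure equal to $1/\log p$.*

Part 1, the private Occam's razor of Kasiviswanathan et al. (2011), shows that memorization is not a statistical necessity. The task in part 2 also hides $\Theta(p\log p)$ nats, so the size of the secret is not the cause either.

## 4 A Binary Task with a Sharp Threshold

Let $p$ be prime. Put $\chi(x)=1$ if $x$ is a square modulo $p$, including $x=0$, and $\chi(x)=-1$ otherwise. In the *residue task*, an example is a uniform pair $(a,b)$ with label $\chi(\sigma_1(a)+\sigma_2(b))$. There are two positions, $\beta=1$, and $d=n/p$.

**Theorem 4.1 (Sharp Threshold).** *For every $\epsilon\in(0,1/4)$ there is $\kappa>0$ such that the following holds. Let $p\le n\le p^{3/2-\epsilon}$, and run any permutation-equivariant noisy gradient method on the residue task for $T\le e^{\sqrt p}$ steps. With probability $1-o(1)$, for all $t\le T$,*
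$$M_t(\kappa\log p)\le p^{1-\epsilon}\quad\Longrightarrow\quad\operatorname{Acc}(\hat c_t)\le\tfrac12+p^{-\epsilon/10}.$$
*Both parts of Proposition 3.3 also hold for this task.*

For $n=p^\alpha$, the number of examples that must be memorized therefore has exponent $1$ throughout $1<\alpha<3/2$, and is zero for $\alpha>3/2$.

*Proof sketch.* The function $\chi$ has a flat Fourier spectrum. So $\Gamma\lesssim p^{-1/2}$ whatever the learner knows, and the quadratic feedback term disappears. Details are in Appendix D. ∎

## 5 Additional Related Works

**Lower Bounds for Gradient Methods.** Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022) prove lower bounds for noisy population gradients, the latter through equivariance. Abbe et al. (2021) show that full-batch descent reduces to statistical queries when gradient errors exceed the sampling error, and simulates any learner when they are below $1/(8n)$. Our noise may be far below the sampling error, and the sample is reused adaptively. Huang and Li (2025) give a statistical lower bound for label-equivariant learners on modular sums. Ours applies at sample sizes where the table is already statistically determined.

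**Necessity of Memorization.** Feldman (2020) and Brown et al. (2021) give tasks, built on rare subpopulations, on which every accurate learner must memorize. Modular addition has no such obstruction, by Proposition 3.4.

**Sources of the Techniques.** The closest argument is that of Cheu and Ullman (2021), who replace examples one at a time to bound pan-private and shuffle protocols. There each example is processed once, and the conclusion is indistinguishability from a fixed distribution. Recursions on the information gained by adaptive queries appear in Simchowitz et al. (2018). We also borrow per-example filtering from Feldman and Zrnic (2021), and the noisy threshold test from differential privacy (Dwork and Roth, 2014).

## 6 Conclusion

With scarce data and noisy gradients, the order of the two phases of grokking is forced. Every equivariant learner on a Latin square must extract a constant fraction of an example's worth of information from polynomially many examples before its accuracy rises. The symmetry that defeats kernels also constrains arbitrary feature learning.

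**Future Work.** We conjecture that memorization remains necessary for $p$-way modular addition up to $n=p^{3/2-\epsilon}$. Our proof treats all information about $\sigma$ as equally useful to the learner, which is why it stops at $5/4$. It is also open whether efficient learners must memorize above $p^{3/2}$, and whether the result holds when the two operands share an embedding.

## References

- E. Abbe and E. Boix-Adserà (2022). On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS.
- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. NeurIPS.
- E. Abbe and C. Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- C. Borell (1982). Positivity improving operators and hypercontractivity. Math. Z. 180.
- G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? STOC.
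- A. Cheu and J. Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. STOC.
- C. Dwork and A. Roth (2014). The Algorithmic Foundations of Differential Privacy.
- V. Feldman (2020). Does learning require memorization? A short tale about a long tail. STOC.
- V. Feldman and T. Zrnic (2021). Individual privacy accounting via a Rényi filter. NeurIPS.
- E. Giné, R. Latała and J. Zinn (2000). Exponential and moment inequalities for U-statistics. High Dimensional Probability II.
- H. Harutyunyan et al. (2021). Estimating informativeness of samples with smooth unique information. ICLR.
- J. He, L. Wang, S. Chen and Z. Yang (2026). On the mechanism and dynamics of modular addition. arXiv:2602.16849.
- T. Huang and Z. Li (2025). Provable benefits of sinusoidal activation for modular addition. arXiv:2511.23443.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith (2011). What can we learn privately? SIAM J. Comput. 40.
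- T. Kumar, B. Bordelon, S. Gershman and C. Pehlevan (2023). Grokking as the transition from lazy to rich training dynamics. arXiv:2310.06110.
- T.-Y. Lee and H.-T. Yau (1998). Logarithmic Sobolev inequality for some models of random walks. Ann. Probab. 26.
- K. Lyu, J. Jin, Z. Li, S. Du, J. Lee and W. Hu (2023). Dichotomy of early and late phase implicit biases can provably induce grokking. arXiv:2311.18817.
- M. A. Mohamadi, Z. Li, L. Wu and D. J. Sutherland (2024). Why do you grok? A theoretical analysis of grokking modular addition. ICML. arXiv:2407.12332.
- E. Nelson (1973). The free Markoff field. J. Funct. Anal. 12.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC.
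- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12.

## A Controlling One Part of the Noise by Another

Norms in this section are taken under the standard Gaussian measure, in any finite dimension. Let $\mathsf T_s$ multiply the degree-$j$ Hermite component by $s^j$. For $0\le s\le1$, this operator is $\mathsf T_sf(w)=\mathbb Ef(sw+\sqrt{1-s^2}\,W')$ with $W'$ standard Gaussian. We use two classical inequalities.

- (Nelson, 1973) For $q\ge2$, $\|f\|_q\le\|\mathsf T_{\sqrt{q-1}}f\|_2$.
- (Borell, 1982) For $f\ge0$, $q'<q<1$ and $\rho^2\le(1-q)/(1-q')$, $\|\mathsf T_\rho f\|_{q'}\ge\|f\|_q$.

**Lemma A.1.** *For every $\delta\in(0,1)$ there are $\rho\in(0,1)$ and $\kappa_1>0$ with the following property for large $p$. Let*
$$f(w)=\sum_l\alpha_l\,e^{\langle v_l,w\rangle-\|v_l\|^2/2},\qquad\sum_l|\alpha_l|\le p,\qquad\|v_l\|^2\le\kappa_1\log p.$$
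*If $W$ is standard Gaussian, then with probability at least $1-p^{-50}$,*
$$f(-W)^2\le p^\delta\big(\mathsf T_\rho(f^2)(W)+p^{-4}\big).$$

*Proof.* Put $q=300/\delta$, $m=64/\delta$, $\kappa_1=2(q-1)^{-m}$ and $\rho^2=1/(2+2q)$. Let $b=\max(\|f\|_2^2,p^{-4})$.

The operator $\mathsf T_s$ replaces each $v_l$ by $sv_l$, so $\|\mathsf T_sf\|_2\le p^{1+s^2\kappa_1/2}$. Nelson's inequality, followed by Hölder's inequality over the Hermite degrees, gives
$$\|f\|_q\le\|f\|_2^{1-1/m}\,\|\mathsf T_{(q-1)^{m/2}}f\|_2^{1/m}\le\sqrt b\,p^{4/m}=\sqrt b\,p^{\delta/16}.$$
By Markov's inequality, $f(-W)^2\le p^{\delta/2}b$ except with probability $p^{-3\delta q/16}\le p^{-56}$. If $b=p^{-4}$, this finishes the proof.

Otherwise $b=\|f\|_2^2$, and Hölder's inequality gives $\|f\|_1^2\ge b^3/\|f\|_4^4\ge bp^{-\delta/4}$. By Borell's inequality,
$$\|\mathsf T_\rho(f^2)\|_{-q}\ge\|f^2\|_{1/2}=\|f\|_1^2\ge bp^{-\delta/4}.$$
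Hence $\mathsf T_\rho(f^2)(W)\ge bp^{-\delta/2}$ except with probability $p^{-\delta q/4}=p^{-75}$. Combining the two bounds proves the lemma. ∎

## B Token Statistics and Their Concentration

### B.1 Notation

Let $\psi:\mathcal Z\to\mathbb R$. In classification put $\psi^\flat=\psi$. In regression put $\psi^\flat(a,b,c)=\psi(a,b,c,1)-\psi(a,b,c,0)$. For a token $a$ and a candidate value $u$, define
$$F_1(a,u;\psi)=\frac1p\sum_{b,c}\psi^\flat(a,b,c)\Big(\mathbf 1\big[(u,\sigma_2(b),\sigma_3(c))\in\mathcal T\big]-\frac1p\Big).$$
Define $F_2$ and $F_3$ in the same way for the other positions. For the residue task, define
$$F_1(a,u;\psi)=\frac1{2p}\sum_b\big(\psi(a,b,1)-\psi(a,b,-1)\big)\,\chi(u+\sigma_2(b)),$$
and $F_2$ symmetrically. In every case let
$$\Gamma(\sigma,\psi)^2=\sum_i\operatorname*{avg}_{a,u}F_i(a,u;\psi)^2.$$

The definitions give three properties.

- **(F1)** Under $\mathcal D_\sigma$, the token in position $i$ is uniform. Given that it equals $a$, the mean of $\psi$ is $\beta F_i(a,\sigma_i(a);\psi)$ plus a term that does not depend on $\sigma$.
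- **(F2)** $F_i(a,u;\psi)$ does not depend on $\sigma_i$. It is linear in $\psi$, vanishes on constants, and has coefficients of total absolute value at most $4$.
- **(F3)** If $0\le\psi\le B$, exchanging the values of two tokens in one position changes $\Gamma$ by at most $6B/p$.

For (F3), each $F_i$ of another position changes by at most $4B/p$, and there are at most two such positions.

### B.2 Comparing Permutations with Independent Values

For $x\in[p]^p$, let $N_v$ count the coordinates equal to $v$. Call $x$ *spread* if $\sum_vN_v^2\le100p$. A uniform $x$ has $\mathbb E\sum_vN_v^2\le2p$, so it is spread with probability at least $0.98$.

**Lemma B.1.** *For $p\ge5$, a uniform spread $x$ can be coupled with a uniform $\pi\in\mathbb S_p$ so that $\mathbb E[f(x_b)\mid\pi]=\alpha f(\pi(b))$ for every $b$ and every mean-zero $f$ on $[p]$. Here $\alpha\ge1/2$ depends only on $p$.*

*Proof.* Assign each value that occurs in $x$ to a uniformly chosen coordinate where it occurs. Match the remaining coordinates to the remaining values uniformly at random. This defines $\pi$.

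The construction is invariant under permuting coordinates and under permuting values. So $\pi$ is uniform. Given $\pi$, the coordinate $x_b$ equals $\pi(b)$ with a fixed probability $\alpha_0$, and is otherwise uniform on the other values. The number $\alpha_0$ is the expected fraction of values that occur, so $\alpha_0\ge1-1/e-0.02>0.6$. Take $\alpha=\alpha_0-(1-\alpha_0)/(p-1)$. ∎

### B.3 Tail Bounds

**Lemma B.2.** *There is an absolute constant $C_0\ge1$ such that, for every Latin square, every fixed $0\le\psi\le B$, every $r\ge\sqrt p$, and uniform $\sigma$,*
$$\big(\mathbb E\,\Gamma(\sigma,\psi)^r\big)^{1/r}\le C_0Br/p.$$

*Proof.* By scaling, symmetry and Minkowski's inequality, it suffices to take $B=1$ and bound $(\operatorname{avg}_uF_1(a,u;\psi)^2)^{1/2}$ for a fixed $a$.

Define matrices $\Pi_v$ by $\Pi_v(u,w)=\mathbf 1[(u,v,w)\in\mathcal T]-1/p$. These entries have mean zero in each of $u,v,w$. Each $\Pi_v$ is a centered permutation matrix, so $\|\Pi_v\|\le1$. For $x,y\in[p]^p$ put
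$$A_c=\sum_b\psi^\flat(a,b,c)\,\Pi_{x_b},\qquad Z(x,y)=\sum_cA_ce_{y_c}.$$
The quantity to bound is $p^{-3/2}\|Z(\sigma_2,\sigma_3)\|$. Apply Lemma B.1 independently to both permutations and use Jensen's inequality. Up to a constant, it remains to bound the $r$-th moment norm of $\|Z(x,y)\|\mathbf 1[x\text{ is spread}]$ for independent uniform $x,y$.

We use the moment form of Talagrand's inequality (Giné et al., 2000). For independent centered vectors $X_c$ with $\|X_c\|\le L$,
$$\Big(\mathbb E\Big\|\sum_cX_c\Big\|^r\Big)^{1/r}\le C\Big(\mathbb E\Big\|\sum_cX_c\Big\|+s\sqrt r+Lr\Big),\qquad s^2=\sup_{\|e\|=1}\sum_c\mathbb E\langle e,X_c\rangle^2.$$

Fix a spread $x$ and take $X_c=A_ce_{y_c}$. Every column of $A_c$ has norm at most $(\sum_vN_v^2)^{1/2}\le10\sqrt p$. So $L=10\sqrt p$ is admissible, and $\mathbb E\|\sum_cX_c\|\le10p$. Moreover,
$$s^2=\sup_{\|e\|=1}\frac1p\sum_c\|A_c^\top e\|^2\le\max_c\|A_c\|^2.$$

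Over the choice of $x$, the matrix Hoeffding inequality (Tropp, 2012) gives $\Pr(\|A_c\|\ge\lambda)\le2p\,e^{-\lambda^2/(8p)}$. Since $r\ge\log p$, the $r$-th moment norm of $\max_c\|A_c\|$ is $O(\sqrt{pr})$. The total is $p^{-3/2}\cdot O(p+r\sqrt p)=O(r/p)$. ∎

**Lemma B.3.** *Fix a classifier and let $\sigma$ be uniform. For a Latin square and $r\ge1$,*
$$\Pr(\operatorname{Acc}>6r/p)\le e^{1-5r/2}.$$
*For the residue task and $\lambda\ge1/p$,*
$$\Pr(\operatorname{Acc}>1/2+\lambda)\le2e^{-p\lambda^2/8}.$$

*Proof.* Condition on all permutations except $\sigma_1$.

For a Latin square, $p\operatorname{Acc}=\sum_am(a,\sigma_1(a))$, where $m\ge0$ and $\sum_um(a,u)=1$. Lemma B.1 and Jensen's inequality give
$$\mathbb E\,e^{\alpha(p\operatorname{Acc}-1)}\le\frac{1}{0.98\,e}\Big(1+\frac{e-1}p\Big)^p\le e.$$
Markov's inequality gives the first bound.

For the residue task, $p(2\operatorname{Acc}-1)=\sum_am(a,\sigma_1(a))$, where $|m|\le1$ and $|\operatorname{avg}_um(a,u)|\le1/p$. Let $S$ be this sum after centering. The same comparison and Hoeffding's lemma give $\mathbb Ee^{s\alpha S}\le2e^{ps^2/2}$. The event in question implies $S>p\lambda$, and optimizing over $s$ gives the second bound. ∎

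## C Stability Under Exchanging Two Tokens

This section uses only (F1)–(F3) and $|\mathcal Z|\le2p^3$, so it covers all three tasks. Put
$$\delta=\epsilon/100,\qquad B=p^\delta,\qquad\gamma=\rho^{-1/2},\qquad\nu=1+\gamma^2,\qquad m=\lceil110/\delta\rceil,$$
where $\rho$ and $\kappa_1$ come from Lemma A.1. Set
$$\kappa=\min\big(\kappa_1/\gamma^2,\ 1/(\nu m^2)\big),\qquad\tau=\kappa\log p.$$

### C.1 Filtering and Splitting the Noise

**Filtering.** Let $O_t=\{z:\tau_t(z)>\tau\}$ and $\bar\phi_t(z)=\phi_t(z)\mathbf 1[z\notin O_t]$. Both are determined before step $t$, and $\sum_t\|\bar\phi_t(z)\|^2\le\tau$ for every $z$.

**Checkpoints.** Replace each step by $L=\lceil|\mathcal Z|\tau p^8\rceil$ substeps that use $\phi_t/\sqrt L$, independent noise, and the same set $O_t$. The original observation is the sum of the new ones divided by $\sqrt L$. In this section, $t$ indexes substeps.

Each substep now adds at most $p^{-8}$ to $\sum_{s\le t}\sum_z\|\bar\phi_s(z)\|^2$. Place a *checkpoint* at time $0$, at the final time, and whenever this sum has grown by at least $p^{-8}$ since the previous checkpoint. There are at most $p^{12}$ checkpoints. Write $t^-$ for the last checkpoint strictly before $t$, with $0^-=0$.

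**Splitting.** Let $W_t,W_t'$ be fresh standard Gaussian vectors, and put
$$U_t=\xi_t+\gamma^{-1}W_t,\qquad V_t=\xi_t-\gamma W_t,\qquad V'_t=U_t+\sqrt{\gamma^2-\gamma^{-2}}\,W'_t.$$
Then $U_t$ and $V_t$ are independent, and $\xi_t=(\gamma^2U_t+V_t)/\nu$. Both $V_t$ and $V'_t$ have law $\mathcal N(0,\nu I)$. Define
$$\psi_t(z;V)=\exp\sum_{s\le t}\Big(\langle\bar\phi_s(z),V_s\rangle-\frac\nu2\|\bar\phi_s(z)\|^2\Big).$$
Define $\psi_t(z;V')$ likewise, and define $\psi^0_t(z)$ by using $\xi$ in place of $V$ and $1$ in place of $\nu$.

An *experiment* is a run on an arbitrary random training set, in which each example contributes either its $\phi_t$ or its $\bar\phi_t$ throughout. The function $\psi_t$ has the following meaning.

**Insertion formula.** Add to an experiment one example $z$ that contributes $\bar\phi_t(z)$. For the pair $(Y,U)$, this is the same as shifting each $V_s$ by $\nu\bar\phi_s(z)$. Given the other examples and the seed, the new law of $(Y_s,U_s)_{s\le t}$ therefore has density $\psi_t(z;V)$ with respect to the old one. By optional stopping, this also holds at stopping times.

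**Lemma C.1.** *In any experiment, with probability at least $1-p^{-100}$, all three versions of $\psi$ satisfy*
$$1/B\le\psi_t(z)\le B\quad\text{and}\quad|\psi_t(z)-\psi_{t^-}(z)|\le p^{-2}\qquad\text{for all }t,z.$$
*Each also satisfies $\mathbb E\max_{t,z}\psi_t(z)^4\le p^4$.*

*Proof.* Each $\psi_t(z)$ is an exponential martingale with total conditional variance at most $\nu\tau$ in the exponent. Hence $\mathbb E\psi_t^{\pm m}\le e^{\nu\tau m^2}\le p$ and $\mathbb E\psi_t^4\le e^{6\nu\tau}$. Doob's inequalities and a union bound over $z$ give the range, with failure probability $O(p^{-106})$, and the moment bound.

Between checkpoints, $\log\psi_t(z)$ moves by a drift of $O(p^{-8})$ plus a martingale with conditionally Gaussian increments of total variance $O(p^{-8})$. It moves by more than $p^{-3}$ with probability $e^{-\Omega(p^2)}$. A union bound over checkpoints and $z$, together with $2Bp^{-3}\le p^{-2}$, finishes the proof. ∎

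### C.2 The Monitored Run

Define
$$H^i_t(a,u)=\mathbb E_{W'}F_i\big(a,u;\psi_t(\cdot;V')\big)^2,\qquad G_t(\sigma)^2=\mathbb E_{W'}\,\Gamma\big(\sigma,\min(\psi_t(\cdot;V'),B)\big)^2.$$
These depend only on $\sigma$ and $(\omega,Y_{\le t},U_{\le t})$, and they vanish at $t=0$. Let $s$ be any random time that does not depend on $W'$. By (F2), Lemma C.1 and the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sqrt{H^i_s(a,u)}-\sqrt{H^i_{s^-}(a,u)}\Big)^2=O(p^{-4}),\qquad\mathbb E\operatorname*{avg}_{a,u}H^i_s(a,u)\le\mathbb E\,G_s(\sigma)^2+O(p^{-4}).\tag{C.1}$$

Fix parameters $g\ge B/\sqrt p$ and $K\ge1$. The method always runs to the end, but a monitor stops recording at the first of two events.

- **Alarm.** Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent Laplace variables of scale $g/\log^2p$. The alarm rings at the $j$-th checkpoint $t$ if $G_t(\sigma)+\zeta_j>2g+\zeta$.
- **Mark.** Mark each training example independently with probability $1/K$. Recording stops at time $t-1$ if a marked example lies in $O_t$.

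Let $\theta$ be the time at which recording stops, or the final time if neither event occurs. The *record* consists of $\omega$, $Y_{\le\theta}$, $U_{\le\theta}$ and the reason for stopping, with ties attributed to the alarm. Let $Q_\sigma$ be its law when the data come from $\mathcal D_\sigma$.

With probability $1-e^{-\Omega(\log^2p)}$, all the Laplace variables are at most $g/2$ in absolute value. In that case,
$$G_t(\sigma)>g\ \text{ if the alarm rings at checkpoint }t,\qquad G_t(\sigma)\le3g\ \text{ if it does not}.\tag{C.2}$$
We always have $G_t=O(B)$. Applying (C.2) at $\theta^-$ and then (C.1) gives, under $Q_\sigma$,
$$\mathbb E\operatorname*{avg}_{a,u}H^i_\theta(a,u)=O(g^2).\tag{C.3}$$

List the training examples in the order in which they enter $O_t$ during the full run, breaking ties by index. Call an example *active* if it appears on this list and no marked example precedes it. The list is independent of the marks, so the expected number of active examples is at most $K$.

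### C.3 The Exchange Bound

**Proposition C.2.** *Let $1\le d\le\sqrt p$ and let $\sigma$ be uniform. Obtain $\sigma'$ by exchanging the values of two uniformly chosen distinct tokens in a fixed position. Then*
$$\mathbb E\,\mathsf h^2(Q_\sigma,Q_{\sigma'})=O\Big(B^6d^2g^2+\frac Kp+\frac{B^2\log^4p}{p^2g^2}\Big).$$

*Proof.* Take the position to be the first, and drop its index from $F$ and $H$. Fix $\sigma$ and the two tokens $a,a'$. Put $u=\sigma_1(a)$ and $u'=\sigma_1(a')$. By (F2), $F$ and $H$ are the same functions for $\sigma$ and $\sigma'$.

Until Step 5, condition on the first tokens of all the examples. These have the same law under $\sigma$ and $\sigma'$. Call an example *touched* if its first token is $a$ or $a'$. By (F1), untouched examples have the same conditional law under both. The number $n_0$ of touched examples exceeds $Bn/p$ with probability at most $(2e/B)^B$, which is negligible. So assume $\beta n_0\le Bd$.

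**Step 1: a local stop.** Let
$$R_t=H_t(a,u')+H_t(a',u),\qquad R'_t=H_t(a,u)+H_t(a',u'),\qquad\eta=B^{-6}d^{-2}.$$
Cut the record further at the first checkpoint where $R_t+R'_t>\eta$. Call the resulting stopping time $\theta'\le\theta$. Let $X$ and $X'$ be the values of $R$ and $R'$ at $(\theta')^-$. They are functions of the cut record, and $X+X'\le\eta$. Put
$$x=\mathbb E_{Q_\sigma}X,\qquad x'=\mathbb E_{Q_{\sigma'}}X'.$$

**Step 2: a chain of experiments.** We pass from the cut record under $\sigma$ to the cut record under $\sigma'$ through the following changes.

1. Let touched examples contribute $\bar\phi_t$, and ignore their marks.
2. Change the law of the touched examples from $\sigma$ to $\sigma'$, one example at a time.
3. Let the alarm use $\sigma'$ instead of $\sigma$.
4. Restore the contributions and marks of the touched examples.

Let $h$ be the sum of the Hellinger distances between consecutive laws in this chain. The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_PX}\le\sqrt{\mathbb E_QX}+\sqrt\eta\,\mathsf h(P,Q)$, and likewise for $X'$. So every law $P$ in the chain satisfies
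$$\sqrt{\mathbb E_P(X+X')}\le\sqrt x+\sqrt{x'}+2\sqrt\eta\,h.\tag{C.4}$$

If all randomness is shared, change 1 leaves the record unchanged unless a touched example is active. Let $q$ be the probability of that event under $\sigma$, and $q'$ its probability under $\sigma'$. Changes 1 and 4 cost at most $\sqrt{2q}$ and $\sqrt{2q'}$.

For change 3, condition on everything except the Laplace variables. By (F3), each $G_t$ moves by at most $6B/p$. Shift $\zeta$ by $6B/p$ and, if the alarm rings, shift the corresponding $\zeta_j$ by $12B/p$. This shows that the probability of each alarm outcome changes by a factor of at most $e^{\varepsilon_0}$, where
$$\varepsilon_0=\frac{18B\log^2p}{pg}=o(1).$$
So change 3 costs at most $\varepsilon_0$.

**Step 3: changing one example.** Let $P,P'$ be consecutive laws within change 2. By symmetry, suppose that the example being changed has first token $a$. Write $\mathbb E_-$ for expectation in the experiment with that example deleted.

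Let $\Psi$ and $\Psi'$ be the averages of $\psi_{\theta'}(z;V)$ over the two conditional laws of the example. The insertion formula and data processing give
$$\mathsf h^2(P,P')\le\mathbb E_-\big(\sqrt\Psi-\sqrt{\Psi'}\big)^2.$$
By (F1),
$$\Psi-\Psi'=\beta\Big(F\big(a,u;\psi_{\theta'}(\cdot;V)\big)-F\big(a,u';\psi_{\theta'}(\cdot;V)\big)\Big).$$

Now condition on the data, $\omega$ and $\xi$. This determines the full run and its checkpoints, and leaves $W$ standard Gaussian. For a checkpoint $t$, define
$$f(w)=F\big(a,u;\psi_t(\cdot;\xi+\gamma w)\big).$$
This function has the form in Lemma A.1. Its vectors are $\gamma(\bar\phi_s(z))_{s\le t}$, of squared norm at most $\gamma^2\tau\le\kappa_1\log p$. Its coefficients have total absolute value at most $4\max_z\psi^0_t(z)$, which is at most $p$ when $\psi^0\le B$. By the definitions of $V$ and $V'$,
$$f(-W)=F\big(a,u;\psi_t(\cdot;V)\big),\qquad\mathsf T_\rho(f^2)(W)=H_t(a,u).$$

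Apply Lemma A.1 for $u$ and $u'$ at every checkpoint, and use Lemma C.1 to pass from $(\theta')^-$ to $\theta'$. Outside an event of probability $p^{-37}$,
$$\Psi\ge1/B\qquad\text{and}\qquad(\Psi-\Psi')^2\le C\beta^2B\,(X+X'+p^{-4}).$$
When $\Psi\ge1/B$, we have $(\sqrt\Psi-\sqrt{\Psi'})^2\le B^2\Psi(\Psi-\Psi')^2$. The exceptional event contributes $O(p^{-20})$, by the moment bound in Lemma C.1. The insertion formula also gives $\mathbb E_-[\Psi(X+X')]=\mathbb E_P(X+X')$. Therefore
$$\mathsf h^2(P,P')\le C\beta^2B^3\big(\mathbb E_P(X+X')+p^{-4}\big).\tag{C.5}$$

**Step 4: solving for $h$.** Sum the square roots of (C.5) over the $n_0$ touched examples, and use (C.4):
$$h\le\sqrt{2q}+\sqrt{2q'}+\varepsilon_0+CB^{5/2}d\big(\sqrt x+\sqrt{x'}+p^{-2}+2\sqrt\eta\,h\big).$$
The coefficient of $h$ on the right is $O(B^{-1/2})=o(1)$. Hence
$$h^2=O\Big(q+q'+\varepsilon_0^2+\frac{x+x'+p^{-4}}\eta\Big).\tag{C.6}$$

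By Markov's inequality and (C.1), the local stop has probability $O\big((\mathbb E(X+X')+p^{-4})/\eta\big)$ under each of $Q_\sigma$ and $Q_{\sigma'}$. By (C.4), this is again bounded by the right side of (C.6). When the local stop does not occur, the cut record equals the record. So $\mathsf h^2(Q_\sigma,Q_{\sigma'})$ is at most $h^2$ plus these two probabilities, and it satisfies the bound (C.6) too.

**Step 5: averaging.** Remove the conditioning on first tokens by joint convexity of $\mathsf h^2$, and average over $\sigma,a,a'$. The pairs $(\sigma,\sigma')$ and $(\sigma',\sigma)$ have the same law, so it suffices to bound the means of $q$ and $x$.

The run under $\sigma$ does not depend on $a,a'$. Each active example is thus touched with probability $2/p$, and $\mathbb Eq\le2K/p$.

Each process $F(\cdot,\cdot\,;\psi_t(\cdot;V'))$ is a martingale, so $R_t$ is a submartingale. By (C.1) and optional stopping,
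$$x\le2\,\mathbb ER_{\theta'}+O(p^{-4})\le2\,\mathbb ER_\theta+O(p^{-4}).$$
The average of $R_\theta$ over $a\ne a'$ is at most $4\operatorname{avg}_{a,u}H_\theta(a,u)$. So (C.3) gives $\mathbb Ex=O(g^2)$. Substituting into (C.6) proves the proposition. ∎

## D Proofs of the Lower Bounds

Let $\sigma$ be uniform, and let $I$ be the mutual information between $\sigma$ and the record.

The log-Sobolev inequality for random transpositions (Lee and Yau, 1998) states that
$$\operatorname{Ent}(f^2)\le Cp\log p\;\mathbb E\big(f(\pi)-f(\pi')\big)^2,$$
where $\pi\in\mathbb S_p$ is uniform and $\pi'$ differs from it by a uniform transposition. Tensorize this over the positions. Apply it to the square root of the density of $Q_\sigma$ at a fixed record, and integrate over records. With Proposition C.2, this gives
$$I\le C\log p\,\Big(pB^6d^2g^2+K+\frac{B^2\log^4p}{pg^2}\Big).\tag{D.1}$$

Suppose an event $\mathcal A$ has probability at most $e^{-\ell}$ when $\sigma$ and the record are drawn independently. Data processing for KL divergence bounds its true probability by
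$$\Pr(\mathcal A)\le(I+\log2)/\ell.\tag{D.2}$$

Finally, fix a count $k$. With probability at least $1-k/K$, none of the first $\lfloor k\rfloor$ examples on the list of Section C.2 is marked. If in addition the record does not end in an alarm, then it contains every original step $t$ with $M_t(\tau)\le k$.

**Proof of Theorem 3.1.** Choose
$$r=\frac{p^{1-\epsilon/3}}{d^2},\qquad K=\frac{p^{1-2\epsilon/3}}{d^2},\qquad k=\frac{p^{1-\epsilon}}{d^2},\qquad g=\frac{eC_0Br}p.$$
The assumption $d\le p^{1/4-\epsilon}$ ensures that $r\ge\sqrt p$, $K\ge1$ and $g\ge B/\sqrt p$.

Let $\mathcal A$ be the event that $G_\theta(\sigma)>g$, or that some classifier output within the record has accuracy above $6r/p$. Fix a record and draw $\sigma$ independently. Lemma B.2 and Minkowski's inequality over $W'$ bound the $r$-th moment norm of $G_\theta(\sigma)$ by $g/e$. Hence $\Pr(G_\theta(\sigma)>g)\le e^{-r}$. Since $T\le e^r$, Lemma B.3 and a union bound control the second part of $\mathcal A$ by $e^{-r}$ as well.

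By (D.1) and (D.2), the true probability satisfies
$$\Pr(\mathcal A)\le C\log p\,\Big(\frac{B^8d^2r}p+\frac Kr+\frac{p\log^4p}{r^3}\Big)=O(p^{-\epsilon/4}).$$

By (C.2), an alarm implies $\mathcal A$, except with probability $e^{-\Omega(\log^2p)}$. Also $k/K=p^{-\epsilon/3}$. So with probability at least $1-p^{-\epsilon/5}$, the event $\mathcal A$ fails and the record contains every step with $M_t(\tau)\le k$. All these steps have accuracy at most $6r/p\le p^{-\epsilon/4}$. Equivariance transfers the conclusion from a random $\sigma$ to the given table. ∎

**Proof of Theorem 4.1.** By the evaluation of quadratic Gauss sums, the matrix $(\chi(u+v))_{u,v}$ has norm at most $\sqrt p+1\le2\sqrt p$. For $0\le\psi\le B$ and every $\sigma$, it follows that $\Gamma(\sigma,\psi)^2\le2B^2/p$.

Take $g=2B/\sqrt p$, $K=p^{1-\epsilon/2}$ and $k=p^{1-\epsilon}$. Then $G_t<g$ always, so by (C.2) the alarm rings with probability $o(1)$. Since $d\le p^{1/2-\epsilon}$, (D.1) gives $I\le p^{1-\epsilon/3}$.

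Let $\mathcal A$ be the event that some classifier within the record has accuracy above $1/2+p^{-\epsilon/10}$. By Lemma B.3 and a union bound, its probability under independence is $\exp(-\Omega(p^{1-\epsilon/5}))$. So (D.2) gives $\Pr(\mathcal A)=o(1)$. Since $k/K=o(1)$, the lower bound follows. The upper bounds are proved next. ∎

## E Proofs of the Upper Bounds

There are at most $e^{3p\log p}$ relabeled tables. Ties are broken uniformly at random, which makes each learner below equivariant. The proof of Proposition 3.3 applies without change to the residue task.

**Proof of Proposition 3.3.** For part 1, put each pair $(a,b)$ in a set $\mathcal R$ independently with probability $p\log^2p/n$. Take one step with
$$\phi(z)=\sqrt{32\log p}\;e_z\,\mathbf 1[(a,b)\in\mathcal R].$$
This is the gradient of a linear loss on a lookup table. With probability $1-O(1/p)$, every noise coordinate is below $\sqrt{8\log p}$ in absolute value. Rounding then recovers all the examples whose pair lies in $\mathcal R$.

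With probability $1-o(1)$, these examples include at least $\frac12p\log^2p$ distinct pairs. Given their number, the pairs form a uniformly random set. A table with error at least $8/\log p$ is consistent with them with probability at most $e^{-4p\log p}$. Output a consistent table and take a union bound.

For part 2, take one step with $\phi(z)=e_z/\sqrt{\log p}$. Output the table whose entries have the largest total in $Y_1$. Against a table with error $\alpha$, the score of the true table leads by
$$\frac{\operatorname{Bin}(n,\alpha)}{\sqrt{\log p}}+\mathcal N(0,2\alpha p^2).$$
This is nonpositive with probability at most $e^{-n\alpha/8}+\exp\big(-n^2\alpha/(16p^2\log p)\big)$. For $\alpha\ge1/\log p$, that is $e^{-\Omega(p\log^2p)}$, and a union bound finishes the proof. ∎

**Proof of Proposition 3.4.** For part 1, sample a table with probability proportional to $\exp(-\text{mistakes}/\log p)$, counting mistakes on the training set. Deleting one example multiplies each weight, and hence their sum, by a factor in $[1,e^{1/\log p}]$. This gives the stability claim.

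The true table has weight one, so with probability $1-o(1)$ the sampled table makes at most $4p\log^2p\le4n/\log p$ mistakes. A table with error at least $8/\log p$ makes so few mistakes with probability at most $e^{-n/\log p}$, by the Chernoff bound. A union bound gives the accuracy claim.

For part 2, take one step with $\phi(a,b,c)=e_{(a,c)}/\sqrt{\log p}$. With probability $1-o(1)$, every token $a$ occurs at least $\frac12\log^3p$ times and every noise coordinate is $O(\sqrt{\log p})$. The largest entry in row $a$ of $Y_1$ is then the correct label. ∎
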